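# Which MAGMAR-Copula Time Series Are Stationary D-Vines? A Classification for Regular Invertible Models with One Moving Aggregate Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAGMAR-Copula model removes the Markov restriction of copula-based time series by adding a moving aggregate (MAG) part. The stationary D-vine (s-vine) model removes it by assigning a pair-copula to every lag. Both nest Gaussian ARMA processes, and we ask what else they share. We answer this for invertible models with any autoregressive order $p\ge1$ and one MAG lag. The MAG-copula and the pair-copulas are assumed to have positive analytic densities, and the AR-part may be any transition kernel with a positive continuous density. Unless it is Markov of order $p$, an s-vine has such a representation if and only if its pair-copulas from lag $p$ onwards belong to one of two explicit families. One is normal, and the other is built from ratios of gamma variables. In particular, a $t$, Gumbel, Clayton, Frank or Joe MAG-copula cannot occur. We also show that s-vines whose pair-copulas eventually equal those of a Gaussian ARMA process satisfy an exact finite-order MAGMAR equation with such a kernel.

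**Keywords:** Copula-based time series, Moving aggregate, Non-linear time series, Simplifying assumption, Vine copula

## 1. Introduction

Copula-based time series models describe the serial dependence of a stationary process separately from its marginal distribution. In their classical form they are Markov models (Darsow et al., 1992; Chen and Fan, 2006).

Two extensions beyond the Markov property correspond to two descriptions of a Gaussian ARMA process. The first description is the updating equation. Pappert (2024) generalizes it by feeding the $q$-dependent copula process of Joe (2014, Sect. 3.14) into a copula autoregression, which gives the MAGMAR$(p,q)$-Copula model. The second is the sequence of partial autocorrelations. Bladt and McNeil (2022) generalize it to an infinite sequence of pair-copulas, which gives the s-vine model. Bladt et al. (2025) start from a Gaussian sequence and replace finitely many of its members.

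In the Gaussian case each description can be converted into the other. We ask how much of this survives for copulas: **when is a MAGMAR time series an s-vine?** Equivalently, when does it satisfy the simplifying assumption of vine modeling at all lags?

Pappert (2024) compares the two models by flexibility and computational cost. Pappert and Joe (2026) study dependence properties of the MAG$(1)$ process and relate Joe's model to Gaussian ARMA and GARCH processes. The closest classification we know is by Stöber et al. (2013). They show that the simplifying assumption singles out the Clayton copula among Archimedean copulas and, in dimension at least four, the normal and $t$ copulas among normal scale mixtures. See Nagler (2024) for a review. To our knowledge there is no such classification for moving average type processes.

We give one for MAGMAR$(p,1)$ processes, under the invertibility and regularity conditions of Sect. 2. Apart from Markov processes, exactly two families occur. In the first, the MAG-copula and all pair-copulas from lag $p$ onwards are normal. In the second, the MAG-part is a ratio of consecutive gamma variables. The first $p-1$ pair-copulas are unrestricted in both. For arbitrary $q$, we show that finite modifications of a Gaussian ARMA sequence always satisfy a MAGMAR equation. The AR-part in these results is a general transition kernel. We give conditions under which it comes from a stationary copula.

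Sect. 2 reviews the two models. Sect. 3 states the results, Sect. 4 gives examples and Sect. 5 concludes. Proofs are in the Appendix.

## 2. Copula-based Time Series Models

### 2.1. Copulas and stationary D-vines

We call a copula *regular* if its density is positive and real-analytic on the open unit cube. The normal, $t$, Gumbel, Frank and Joe copulas, the Clayton copula with positive parameter, and their rotations are regular. The independence copula is $\Pi$. For a bivariate copula $C$ we write $h(u|b)=\partial_bC(u,b)$ and $\bar h(b|u)=\partial_uC(u,b)$.

Let $\{U_t\}_{t\in\mathbb Z}$ be stationary with standard uniform margins. Put $\mathcal F_t=\sigma(U_s:s\le t)$ and $\mathcal F_t^n=\sigma(U_t,\dots,U_{t-n+1})$. The process is an *s-vine* with pair-copulas $C_1,C_2,\dots$ if the conditional copula of $(U_t,U_{t-n})$ given the intermediate variables is $C_n$, whatever their values. It is *regular* if every $C_n$ is regular.

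Every sequence of regular pair-copulas defines an s-vine (Bladt and McNeil, 2022; Nagler et al., 2022). Its forward and backward Rosenblatt residuals are $e_t^0=b_t^0=U_t$ and
$$e_{t}^{n+1}=h_{n+1}(e_{t}^n\,|\,b_{t-1}^n),\qquad b_{t}^{n+1}=\bar h_{n+1}(b_{t-1}^n\,|\,e_{t}^n).\tag{1}$$
They have the following standard properties.

- The variables $b_t^0,b_t^1,\dots$ are iid uniform, and the first $n$ of them generate $\mathcal F_t^n$.
- The variable $e_{t+1}^n$ is the conditional distribution function of $U_{t+1}$ given $\mathcal F_t^n$, evaluated at $U_{t+1}$.
- The pair $(e_{t+1}^n,b_t^n)$ has distribution $C_{n+1}$ and is independent of $\mathcal F_t^n$.

### 2.2. Review of the MAGMAR-Copula model

An *AR-kernel* of order $p$ is a measurable family of distribution functions $A(\cdot|u_1,\dots,u_p)$ on $(0,1)$, each with a positive continuous density. A *MAG-copula* $K$ is a $(q+1)$-variate copula whose last $q$ variables are independent. We write $K^{-1}$ for the conditional quantile function of its first variable.

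**Definition 1.** A *MAGMAR$(p,q)$ representation* of $\{U_t\}$ is an equation
$$A(U_t\,|\,U_{t-1},\dots,U_{t-p})=K^{-1}(w_t\,|\,w_{t-1},\dots,w_{t-q}),\tag{2}$$
where $\{(U_t,w_t)\}$ is stationary, the $w_t$ are iid uniform, and $w_t$ is independent of $\mathcal F_{t-1}$. It is *regular* if $K$ is regular, and *invertible* if $w_t$ is $\mathcal F_t$-measurable.

In the adjusted model of Pappert (2024), $A(u|\mathbf u)=R_\phi(\Psi^{-1}(u)\,|\,\Psi^{-1}(\mathbf u))$. Here $R_\phi$ is the Rosenblatt function of a stationary D-vine copula, the *AR-copula*, and $\Psi$ is the adjustment transformation. This is an AR-kernel if the AR-copula is regular and $\Psi$ has a positive continuous density. Invertibility is the property on which the likelihood of that model rests.

## 3. MAGMAR-Copulas That Are Stationary D-Vines

### 3.1. Two types of pair-copula sequences

Let $\mathrm{Ga}(s)$ be the gamma distribution with shape $s$ and unit scale. Below, $G,G'\sim\mathrm{Ga}(\alpha)$, $S_n\sim\mathrm{Ga}(s_n)$ and the sign $\xi\in\{-1,1\}$ are independent random variables.

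**Definition 2.** Consider a sequence $(C_{n+1})_{n\ge m}$ and a number $s_m>0$.

i) The sequence is of *normal type* if, for some $0<|\theta|\le1$, each $C_{n+1}$ is a normal copula whose parameter satisfies
$$\rho_{n+1}^2=\frac{s_n-s_{n+1}}{1+s_n},\qquad s_{n+1}=\frac{\theta^2s_n}{1+s_n},\qquad \theta\rho_{n+1}\rho_{n+2}<0.$$
The associated MAG-copula is the normal copula with parameter $\theta/\sqrt{1+\theta^2}$.

ii) The sequence is of *gamma type* if, for some $\alpha>0$, a fixed sign $\eta$ and a fixed law of $\xi$, each $C_{n+1}$ is the copula of
$$\left(\eta\,G/S_n,\ \xi\,G'/S_n\right),\qquad s_{n+1}=s_n+\alpha .$$
The associated MAG-copula is the copula of $(\eta G/G',\eta G')$. We call it the *gamma ratio copula*.

If $\xi$ is constant, the copulas in ii) are regular for every $\alpha$. A random $\xi$ has to be admitted because it can also give regular copulas, for instance with a fair sign and $\alpha=1/2$.

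### 3.2. Classification

The following is our main result.

**Proposition 1.** *Let $p\ge1$ and let $\{U_t\}$ be a regular s-vine with $C_n\ne\Pi$ for some $n>p$. Then $\{U_t\}$ has a regular invertible MAGMAR$(p,1)$ representation if and only if $(C_p,C_{p+1},\dots)$ is of normal or gamma type. In that case $K$ is the associated MAG-copula.*

*Proof.* See Appendices B.1 and B.2.

The excluded s-vines are exactly those that are Markov of order $p$. The AR-kernel is given explicitly by Eq. (6). Without an AR-part, the result reads as follows.

**Proposition 2.** *An invertible MAG$(1)$ time series with regular copula $K\neq\Pi$ is a regular s-vine if and only if $K$ is a normal or a gamma ratio copula. In the second case $(C_1,C_2,\dots)$ is of gamma type with $s_0=\alpha$ and $\xi=-\eta$.*

*Proof.* See Appendix B.3.

The idea behind necessity is this. In an s-vine, the predictive distribution function is a composition of independent random maps. In a MAGMAR$(p,1)$ process, once the AR-part is removed, it stays on a single curve. This forces the MAG-part to be additive, much as in the generalized associativity equation (Aczél, 1966). One is left with a sequence of independence relations of the kind studied by Lukacs (1955) and Koudou and Vallois (2012). We solve them directly.

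### 3.3. Higher moving aggregate orders

Sufficiency in the normal case extends to every $q$.

**Proposition 3.** *Let $\rho_1,\rho_2,\dots$ be the partial autocorrelations of a causal Gaussian ARMA$(r,q)$ process whose MA polynomial has no zeros in the open unit disc. Let $m\ge r$, and let $\{U_t\}$ be a regular s-vine in which $C_n$ is normal with parameter $\rho_n$ for all $n>m$. Then $\{U_t\}$ has an invertible MAGMAR$(m+q,q)$ representation. Its MAG-copula is normal and corresponds to the same MA polynomial.*

*Proof.* See Appendix B.4.

Replacing finitely many pair-copulas, as Bladt et al. (2025) do, thus changes only the AR-part. The innovations of such a model obey an exact recursion of fixed length.

### 3.4. Existence of the AR-copula

Suppose that the Markov chain with kernel $A$ has a stationary version, with marginal distribution function $\Lambda$. The copula of $p+1$ consecutive variables of this chain then serves as an AR-copula for Eq. (2), with $\Psi=\Lambda^{-1}$.

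**Proposition 4.** *The kernel in Proposition 1 has such an AR-copula in each of the following cases.*

*i) The sequence is of normal type with $|\theta|<1$, and the densities of $C_1,\dots,C_{p-1}$ are bounded above and away from zero.*

*ii) The sequence is of gamma type with $\xi=-\eta$, and $p=1$.*

*Proof.* See Appendix B.5.

For $p=1$ these are adjusted MAGMAR-Copula models exactly as defined by Pappert (2024). For $p\ge2$ we do not claim that the AR-copula is itself a simplified D-vine.

## 4. Examples

**Standard MAG-copulas.** For the gamma ratio copula, one tail of the conditional distribution of the first variable decays faster than every power. Indeed, for $\eta=1$ it equals $\mathbb P(G>\text{const}\cdot z(v))$, where $z(v)\asymp(1-v)^{-1/\alpha}$ is the $v$-quantile of $G/G'$. For the $t$, Gumbel, Clayton, Frank and Joe copulas and their rotations, each conditional density is bounded below by a multiple of a power of $v(1-v)$. So none of them is a gamma ratio copula, and none can occur in Proposition 1.

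The model selected for US inflation by Pappert (2024) has $p=4$ and a $t$ MAG-copula. If it satisfies Definition 1, is invertible and is not Markov of order four, then no sequence of regular pair-copulas reproduces it.

**A one-dependent Clayton s-vine.** Let $G_t$ be iid standard exponential and $U_t=G_t/(G_t+G_{t-1})$. Proposition 2 applies with $\alpha=1$, and
$$\mathbb P(G/S_n>x,\ G'/S_n>y)=(1+x+y)^{-s_n}.$$
Hence $C_n$ is a Clayton copula with parameter $1/n$, rotated to negative dependence. The Kendall partial autocorrelations are $-1/(2n+1)$.

**A non-linear MAGMAR$(1,1)$ s-vine.** Take the gamma type with $p=1$, $\eta=1$, $\xi=-1$ and any $\alpha,s_0>0$. Transform $U_t$ increasingly to $Z_t\sim G/S_0$, and let $J$ be the decreasing map that preserves this law. Eq. (6) becomes
$$Z_t=\frac{Z_{t-1}\,(1+J(Z_{t-1}))}{1+Z_{t-1}}\cdot\frac{G_t}{G_{t-1}},\qquad G_t\overset{iid}\sim\mathrm{Ga}(\alpha).$$
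For $\xi=1$, the map $J$ is replaced by the identity. This gives the exchangeable sequence $G_t/S_0$, which for $\alpha=1$ is, up to reflection, the known Clayton case. Its kernel is a random walk on the log scale, so an AR-copula does not always exist.

## 5. Conclusion

We have determined which regular s-vines, other than Markov processes of order $p$, have a regular invertible MAGMAR$(p,1)$ representation. Their first $p-1$ pair-copulas are free, and the rest form a sequence of normal or gamma type. For every other regular MAG-copula, the gap between the two models cannot be closed by choosing more flexible regular pair-copulas. On the other hand, s-vines that are eventually of Gaussian ARMA form satisfy a MAGMAR equation for every MA order. The classification for $q\ge2$ and for non-invertible representations remains open.

## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

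Bladt, M., Dias, A., Han, J., McNeil, A. J. (2025). Semiparametric forecasting using non-Gaussian ARMA models based on s-vines. As reviewed in Pappert (2024, revised version), Sect. 2.3.

Bladt, M., McNeil, A. J. (2022). Time series with infinite-order partial copula dependence. *Dependence Modeling* 10, 87–107.

Chen, X., Fan, Y. (2006). Estimation of copula-based semiparametric time series models. *J. Econometrics* 130, 307–335.

Darsow, W. F., Nguyen, B., Olsen, E. T. (1992). Copulas and Markov processes. *Illinois J. Math.* 36, 600–642.

Joe, H. (2014). *Dependence Modeling with Copulas*. CRC Press.

Koudou, A. E., Vallois, P. (2012). Independence properties of the Matsumoto–Yor type. *Bernoulli* 18, 119–136.

Lukacs, E. (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* 26, 319–324.

Nagler, T. (2024). Simplified vine copula models: state of science and affairs. arXiv:2410.16806.

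Nagler, T., Krüger, D., Min, A. (2022). Stationary vine copula models for multivariate time series. *J. Econometrics* 227, 305–324.

Pappert, S. (2024). Moving aggregate modified autoregressive copula-based time series models (MAGMAR-Copulas). arXiv:2402.01491.

Pappert, S., Joe, H. (2026). Copula-based time series for non-Gaussian and non-Markovian stationary processes. arXiv:2604.01500.

Stöber, J., Joe, H., Czado, C. (2013). Simplified pair copula constructions: limitations and extensions. *J. Multivariate Anal.* 119, 101–118.

## Appendix A. Supporting Results

Replacing $(U_t,w_t)$ by $(1-U_t,1-w_t)$ turns every copula into its survival copula, and $(\eta,\xi)$ into $(-\eta,-\xi)$. We therefore take $\eta=1$. To each type we attach the following objects, with $\varepsilon$ and $R_n$ independent.

*Normal type:* $\varepsilon\sim N(0,1)$, $R_n\sim N(0,s_n)$, and
$$M_n(E)=\frac{\theta E}{1+s_n},\qquad \beta_n(b)=\rho_{n+1}\sqrt{1+s_n}\,\Phi^{-1}(b).$$

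*Gamma type:* $\theta=-1$, $\varepsilon=\log G$, $R_n=\log(s_n/S_n)$, and
$$M_n(E)=\log\frac{1+s_ne^{-E}}{s_{n+1}},\qquad \beta_n(b)=\log\frac{s_n(1+|Q_n(b)|)}{s_{n+1}},$$
where $Q_n$ is the quantile function of $\xi G'/S_n$.

Let $\nu_n$ be the law of $R_n$ and $F_n$ the distribution function of $\varepsilon+R_n$. In both cases $\nu_n\to\delta_0$ weakly and $M_n(E)\to\theta E$ locally uniformly. The characteristic functions of $\varepsilon$ and $R_n$ have no zeros.

**Lemma A.** *For both types the following holds.*

*i) If $b$ is uniform and independent of $R_{n+1}$, then $\beta_n(b)+R_{n+1}\sim\nu_n$.*

*ii) $\theta\varepsilon-M_n(\varepsilon+R_n)$ has law $\nu_{n+1}$ and is independent of $\varepsilon+R_n$.*

*iii) For all $E\in\mathbb R$ and $b\in(0,1)$,*
$$h_{n+1}(F_n(E)\,|\,b)=F_{n+1}(E-\beta_n(b)),\tag{3}$$
$$\beta_{n+1}\big(\bar h_{n+1}(b\,|\,F_n(E))\big)=M_{n+1}(E-\beta_n(b))-M_n(E).\tag{4}$$

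*Proof.* In the normal case, i) and ii) are covariance calculations. In the gamma case we use that the sum and the ratio of independent gamma variables are independent. Take $S_{n+1}=S_n+G'$ and define $b$ by $Q_n(b)=\xi G'/S_n$. Then $R_n=\beta_n(b)+R_{n+1}$, which gives i). The variable in ii) equals $\log(s_{n+1}/(G+S_n))$, which gives ii).

In both cases put $E=\varepsilon+R_{n+1}+\beta_n(b)$. Then $(F_n(E),b)\sim C_{n+1}$, and (3) follows by conditioning on $b$.

In the normal case, the right side of (4) is uncorrelated with $E$ and has variance $s_{n+1}-s_{n+2}$. For fixed $E$ it is monotone in $b$, in the direction of $-\theta\rho_{n+1}$. This proves (4).

In the gamma case, the right side of (4) equals $\log[s_{n+1}(1+G'/(G+S_n))/s_{n+2}]$. The variable $\xi G'/(G+S_n)$ is independent of $E$, has quantile function $Q_{n+1}$, and increases with $b$ for fixed $E$. It therefore equals $Q_{n+1}(\bar h_{n+1}(b|F_n(E)))$, which proves (4). ∎

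## Appendix B. Proofs

### B.1. Proof of Proposition 1: Sufficiency

Put $m=p-1$ and $E_t^n=F_n^{-1}(e_t^n)$ for $n\ge m$. By (1), (3) and (4),
$$E_t^{n+1}=E_t^n-\beta_n(b_{t-1}^n),\qquad \beta_{n+1}(b_t^{n+1})=M_{n+1}(E_t^{n+1})-M_n(E_t^n).\tag{5}$$
The series $\sum_{n\ge m}\beta_n(b_t^n)$ has independent terms and converges in distribution by Lemma A i). Hence it converges almost surely, and $E_t^n$ has a limit $\varepsilon_t$.

This limit has the law of $\varepsilon$ and is $\mathcal F_t$-measurable. It is independent of every $\mathcal F_{t-1}^n$, and hence of $\mathcal F_{t-1}$. Summing the identities (5) gives
$$E_t^m=\varepsilon_t+\sum_{n\ge m}\beta_n(b_{t-1}^n),\qquad \sum_{n>m}\beta_n(b_{t-1}^n)=\theta\varepsilon_{t-1}-M_m(E_{t-1}^m).$$
Therefore
$$E_t^m+M_m(E_{t-1}^m)-\beta_m(b_{t-1}^m)=\varepsilon_t+\theta\varepsilon_{t-1}.\tag{6}$$
The left side is a function of $U_t,\dots,U_{t-p}$. In $U_t$ it is an increasing diffeomorphism onto $\mathbb R$. Applying the distribution function of the right side to both sides yields (2), with $w_t$ the probability integral transform of $\varepsilon_t$. ∎

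### B.2. Proof of Proposition 1: Necessity

Steps 1–7 hold for $p\ge0$, and $n\ge p$ throughout them. Let $k$ be the density of $K$, let $K_w(v)=\partial_wK(v,w)$, and let $V_t$ be the common value of the two sides of (2). Thus $w_{t+1}=K_{w_t}(V_{t+1})$.

**Step 1: Factorization of the predictive distribution.** The conditional distribution function of $V_{t+1}$ given $\mathcal F_t^n$ is the $C^1$ diffeomorphism
$$D^n=h_n(\cdot|b_t^{n-1})\circ\dots\circ h_1(\cdot|b_t^0)\circ A(\cdot|U_t,\dots,U_{t-p+1})^{-1}.$$
By invertibility and martingale convergence, $D^N\to K_{w_t}$ almost surely. The convergence is uniform because the limit is continuous. Hence
$$K_{w_t}=H^n\circ D^n,\qquad H^n=\lim_{N\to\infty}h_N(\cdot|b_t^{N-1})\circ\dots\circ h_{n+1}(\cdot|b_t^n).\tag{7}$$
Here $D^n$ depends on $(b_t^j)_{j<n}$ and $H^n$ on $(b_t^j)_{j\ge n}$, so they are independent.

We claim that the law of each $H^n$ is atomless. Choose $j>p$ with $C_j\ne\Pi$. By analyticity, $b\mapsto h_j(\cdot|b)$ is countable-to-one. Conditioning on all backward residuals except $b_t^{j-1}$ shows that $H^p$ is atomless. In particular $K\ne\Pi$, so $w\mapsto K_w$ is countable-to-one.

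By (7), $H^n$ is now atomless exactly when $w_t$ is conditionally atomless given $\mathcal F_t^n$. Conditioning additionally on $V_{t+1}=v$ multiplies this conditional law by a density. The map $w\mapsto K_w(v)$ is countable-to-one for all $v$ outside a discrete set. So $w_{t+1}$ is conditionally atomless given $\mathcal F_{t+1}^{n+1}$, and the claim follows by induction.

**Step 2: The MAG-part is additive.** Put $\zeta_w=(\partial_wK_w)\circ K_w^{-1}$. This function is not identically zero, except for $w$ in a discrete set.

Fix two typical values of $(b_t^j)_{j<n}$ and combine both with the same random $(b_t^j)_{j\ge n}$. This gives two versions $(w_1,w_2)$ of $w_t$, each atomless. By (7), $K_{w_1}^{-1}\circ K_{w_2}$ is constant on the support of their joint law in $(0,1)^2$. Any two points of that support therefore satisfy
$$K_{w_1'}\circ K_{w_1}^{-1}=K_{w_2'}\circ K_{w_2}^{-1}.$$
The support has no isolated points. Let $(w_1',w_2')\to(w_1,w_2)$, subtract the identity map, and divide by $|w_1'-w_1|+|w_2'-w_2|$. Along a subsequence we obtain a non-trivial linear relation between $\zeta_{w_1}$ and $\zeta_{w_2}$.

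Thus the line spanned by $\zeta_{w_t}$ is almost surely a function of $(b_t^j)_{j\ge n}$, for every $n$. By Kolmogorov's zero-one law it is constant. By continuity there are analytic functions $\zeta$ and $\tilde g$, with $\tilde g$ non-constant, such that
$$\partial_wK_w(v)=-\tilde g'(w)\,\zeta(K_w(v))\quad\text{on }(0,1)^2.\tag{8}$$

We show that $\zeta$ has no zero. If $\zeta(u_0)=0$, uniqueness for the differential equation (8) gives a $v_0$ with $K_w(v_0)=u_0$ for all $w$. Fix a typical conditional law $\pi$ of $w_t$ given $\mathcal F_t^n$, and a compact interval $I\subset(0,1)$ with $\pi(I)>0$. Given also $V_{t+1}=v$, the law of $w_t$ is $k(v,w)\pi(dw)/(D^n)'(v)$. For almost all $v$ near $v_0$, it gives $I$ a mass of at least some $\delta>0$. Moreover $\{K_w(v):w\in I\}$ shrinks to $\{u_0\}$ as $v\to v_0$.

Let $w,w'$ be independent draws from the resulting conditional law of $w_{t+1}$. As $v\to v_0$, the map $K_{w'}\circ K_w^{-1}$ lies in any given uniform neighborhood of the identity with probability at least $\delta^2$. By (7), however, its law is always that of $H'\circ H^{-1}$ for independent copies $H,H'$ of $H^{n+1}$. So $\mathbb P(H=H')\ge\delta^2$, contrary to Step 1.

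We may thus take $\zeta>0$ and define $F^{-1}(u)=\int_{1/2}^u dx/\zeta(x)$. Eq. (8) integrates to $F^{-1}(K_w(v))=y(v)-\tilde g(w)$, with $y$ analytic and $y'>0$. Every $K_w$ is onto $(0,1)$, so the range of $F^{-1}$ is invariant under a non-trivial translation and equals $\mathbb R$. With $\varepsilon_t=F^{-1}(w_t)$ and $g=\tilde g\circ F$ we obtain
$$y(V_{t+1})=\varepsilon_{t+1}+g(\varepsilon_t).$$
Here $g$ is analytic and non-constant, and $\varepsilon_t$ has a positive analytic density $f$ on $\mathbb R$.

**Step 3: The filter is a location family.** In Step 2, $K_{w_1}^{-1}\circ K_{w_2}$ was constant, and hence so is $\tilde g(w_1)-\tilde g(w_2)$. Therefore
$$g(\varepsilon_t)=m_t^n+R_t^n,$$
where $m_t^n$ is a function of $(b_t^j)_{j<n}$ and $R_t^n$ of $(b_t^j)_{j\ge n}$.

We reuse the symbols of Appendix A for the objects defined next. Steps 6 and 7 show that they agree. The law $\nu_n$ of $R_t^n$ is atomless by Step 1. We center it at a median, so that invertibility gives $\nu_n\to\delta_0$.

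The variable $R_t^n-R_t^{n+1}=m_t^{n+1}-m_t^n$ depends only on $b_t^n$. We call it $\beta_n(b_t^n)$. Put
$$E_{t+1}^n=y(V_{t+1})-m_t^n=\varepsilon_{t+1}+R_t^n,$$
with distribution function $F_n$. Then $D^n(v)=F_n(y(v)-m_t^n)$. So $F_n$ has a positive continuous density $f_n$, and $e_{t+1}^n=F_n(E_{t+1}^n)$.

The pair $(\varepsilon_{t+1},R_t^n)$ is independent of $\mathcal F_t^n$. The conditional law of $g(\varepsilon_{t+1})$ given $\mathcal F_{t+1}^{n+1}$ therefore depends only on $E_{t+1}^n$. It is also the translate of $\nu_{n+1}$ by $m_{t+1}^{n+1}$. Hence $m_{t+1}^{n+1}=M_n(E_{t+1}^n)$ for a measurable $M_n$. For almost all $E$ and all bounded measurable $\varphi$,
$$\int\varphi\big(g(E-r)-M_n(E)\big)f(E-r)\,\nu_n(dr)=f_n(E)\int\varphi\,d\nu_{n+1}.\tag{9}$$
By construction (5) holds, so (3) and (4) hold almost everywhere.

**Step 4: Smoothness and monotonicity.** Recall that $b_{t}^{n+1}$ is independent of $E_{t}^n$. So by (5), if $\beta_n$ or $M_{n+1}$ is constant, then $\beta_{n+1}$ is constant, and so are all later ones. This would make $\nu_{n+1}$ degenerate. Hence no $\beta_n$ and no $M_{n+1}$ is constant.

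By (3), $\beta_n$ has a $C^1$ version, and
$$\frac{\partial_bh_{n+1}(u|b)}{\partial_uh_{n+1}(u|b)}=-\beta_n'(b)\,f_n(F_n^{-1}(u)).$$
The left side is analytic, so $\beta_n$ and $F_n$ are analytic.

Now substitute $E=z+\beta_n(b)$ in (4), with $b$ in an interval on which $\beta_n'\ne0$. For almost every $z$, this shows that $M_n$ agrees almost everywhere with an analytic function on the corresponding interval of $E$. These intervals cover $\mathbb R$. So we may take $M_n$ analytic, and (4) holds everywhere. Differentiating it in $b$ gives
$$\beta_{n+1}'\big(\bar h_{n+1}(b|F_n(E))\big)\,c_{n+1}(F_n(E),b)=-M_{n+1}'(E-\beta_n(b))\,\beta_n'(b),\tag{10}$$
where $c_{n+1}$ is the density of $C_{n+1}$.

Suppose $M_{n+1}'(z)=0$. By (10), the left side of (4) is constant along the curve $E=z+\beta_n(b)$, so $M_n$ is constant. Hence $M_n'$ has no zeros for $n\ge p+2$.

In probability, $(E_t^n,M_n(E_t^n))\to(\varepsilon_t,g(\varepsilon_t))$. Pass to a subsequence along which all $M_n$ are monotone in the same direction, and compare two independent copies. It follows that $g$ is monotone. Being analytic and non-constant, it is strictly monotone.

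**Step 5: $g$ is affine.** Put $a=1/g'$, $\ell=f'/f$, $\ell_n=f_n'/f_n$ and $d=a\ell+a'$. Fix $E$ and a smooth function $\chi$ with compact support in $\{r:g'(E-r)\ne0\}$. Define $\varphi$ by $\varphi(g(E-r)-M_n(E))=\chi(r)$, extended by zero.

For this $\varphi$, the integrand in (9) has its support in a fixed compact set as $E$ varies slightly. So (9) holds on a neighborhood of $E$ and may be differentiated there. With $\tau_E(r)=M_n'(E)a(E-r)-1$, we get
$$\int\big[\tau_E(r)\chi'(r)+(\ell(E-r)-\ell_n(E))\chi(r)\big]f(E-r)\,\nu_n(dr)=0.$$
In the sense of distributions in $r$, this says
$$(\tau_E\,\nu_n)'=\big[M_n'(E)\,(a\ell)(E-r)-\ell_n(E)\big]\nu_n.\tag{11}$$
Near a point at which some $\tau_E$ is defined and non-zero, (11) is a regular linear differential equation. There $\nu_n$ either vanishes or has a positive analytic density $e^{L_n}$. In the latter case,
$$\big[M_n'(E)\,a(E-r)-1\big]L_n'(r)=M_n'(E)\,d(E-r)-\ell_n(E).\tag{12}$$

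Suppose that $g$ is not affine, and let $n\ge p+2$. Define
$$\mathcal Z_n=\{z:\ M_n'(E)=g'(E-z)\text{ for all }E\}.$$
This set is empty or a coset of the group of periods of $g'$, so it is discrete. On each component of its complement, $\nu_n$ vanishes or has a positive analytic density.

*Case 1: $\mathcal Z_n$ is empty for infinitely many $n$.* Along these $n$, choose $\delta_n\to0$ with $\nu_n([-\delta_n,\delta_n])\to1$. The density is $o(1/\delta_n)$ somewhere in each of $[-2\delta_n,-\delta_n]$ and $[\delta_n,2\delta_n]$. Between these two points it exceeds $1/(3\delta_n)$. By the mean value theorem there are $r_n^-<r_n<r_n^+$, all tending to zero, with $L_n'(r_n)=0$ and $|L_n'(r_n^\pm)|\to\infty$.

Fix $E$ with $g'(E)\ne0$. Eq. (12) at $r_n$ gives $\ell_n(E)=M_n'(E)\,d(E-r_n)$. At $r_n^\pm$ it then gives
$$a(E-r_n^\pm)-\frac1{M_n'(E)}=\frac{d(E-r_n^\pm)-d(E-r_n)}{L_n'(r_n^\pm)}=o(r_n^+-r_n^-).$$
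Subtracting the two equations shows $a'(E)=0$. So $g$ is affine, a contradiction.

*Case 2: $\mathcal Z_n$ is non-empty for all large $n$.* Then $g'$, like $M_n'$, has no zeros. Let $z\in\mathcal Z_n$ be an endpoint of a component of positive mass, and take $x=E-z$ with $a'(x)\ne0$. By (12), $uL_n'(z+u)$ has a finite limit $\kappa$ as $u\to0$ within the component, and
$$L_n'(z+u)=\frac{d(x-u)-d(x)-\kappa a'(x)}{a(x-u)-a(x)}=\frac\kappa u+\frac{2d'(x)+\kappa a''(x)}{2a'(x)}+O(u).\tag{13}$$
Thus the density is of order $|u|^\kappa$ near $z$, and the constant term in (13) does not depend on $x$. If both sides of $z$ carry mass, (12) gives the same $\kappa$ on both.

We claim that only one value of $\kappa$ occurs for large $n$. Suppose two different values occur among all pairs $(n,z)$. Subtracting the constant terms shows that $a''/a'$ is constant. Then $a$ is strictly monotone, so each non-empty $\mathcal Z_n$ is a single point, with exponent $\kappa_n$. By (9), $\nu_{n+1}$ arises from $\nu_n$ by a positive smooth reweighting and a diffeomorphism. Hence $\kappa_n\ne0$ implies $\kappa_{n+1}=\kappa_n$. So $\kappa_n$ is eventually constant, which proves the claim.

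Given $\kappa$ and the side of $z$, Eq. (13) and analyticity determine the normalized restriction of $\nu_n$ to the component, up to translation. For large $n$, $\nu_n$ is therefore a mixture of translates of at most two fixed atomless laws. This contradicts $\nu_n\to\delta_0$.

Hence $g$ is affine. Absorbing a constant into $y$, we write $g(x)=\theta x$ with $\theta\ne0$.

**Step 6: The two innovation laws.** Again let $n\ge p$. Now $\tau_E$ does not depend on $r$. If it vanished for all $E$, then (11) would make $\ell$ constant, since $\nu_n$ is atomless. That is impossible for a density on $\mathbb R$. So $\nu_n$ has a positive analytic density. Differentiating (12) in $r$ gives
$$(\theta-M_n'(E))\,L_n''(r)=M_n'(E)\,\ell'(E-r).$$
Since $L_n''\not\equiv0$, we have $M_n'\notin\{0,\theta\}$ on some interval. The corresponding translates of $\ell'$ are proportional. Thus $\ell'(x)\propto e^{\lambda x}$ and $L_n''(r)\propto e^{-\lambda r}$ for some $\lambda$. We may change $\varepsilon_t$ by an increasing affine map without affecting $K$ or $\theta$.

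If $\lambda=0$, we may take $\varepsilon_t\sim N(0,1)$, and $\nu_n$ is normal with some variance $s_n>0$. Eq. (9) gives $s_{n+1}=\theta^2s_n/(1+s_n)$. Since $s_n\to0$, we have $|\theta|\le1$.

If $\lambda\ne0$, we reflect as in Appendix A if necessary and rescale to $\lambda=1$. We may then take $e^{\varepsilon_t}\sim\mathrm{Ga}(\alpha)$, and $\nu_n$ is a translate of the law of $-\log\mathrm{Ga}(s_n)$, for some $\alpha,s_n>0$. By (9), $\nu_{n+1}$ is also a translate of the law of $\theta\log\mathrm{Ga}(s_n+\alpha)$. Comparing the two log-densities gives $\theta=-1$ and $s_{n+1}=s_n+\alpha$.

This identifies $K$. We now center each $\nu_n$ as in Appendix A. By Lemma A and deconvolution, $F_n$, $M_n$ and the law of $\beta_n(b)$ are those given there.

**Step 7: The pair-copulas beyond lag $p$.** By (3), $C_{n+1}$ is the copula of $(E^{n+1}+\beta_n(b),b)$, with $E^{n+1}\sim F_{n+1}$ independent of the uniform variable $b$. A critical point of $\beta_n$ would make the density of $\beta_n(b)$ unbounded near the critical value.

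In the normal case $\beta_n$ is therefore monotone. So $C_{n+1}$ is normal with the stated $\rho_{n+1}^2$, and (10) gives the sign rule.

In the gamma case the density is locally bounded except possibly at the lower endpoint of its support. Every critical point is thus a global minimum, and there is at most one. Put $\xi=\operatorname{sgn}\beta_n'(b_t^n)$. Then $b_t^n$ is an increasing function of $\xi\,(\beta_n(b_t^n)-\inf\beta_n)$.

Since $M_{n+1}'<0$, Eq. (10) shows that $\xi=\operatorname{sgn}\beta_{n+1}'(b_{t+1}^{n+1})$. So the law of $\xi$ does not depend on $n$, and $\xi$ is independent of $E_{t+1}^n=E_{t+1}^{n+1}+\beta_n(b_t^n)$. The characteristic function of $E_{t+1}^{n+1}$ has no zeros, so $\xi$ is independent of $\beta_n(b_t^n)$. Hence $C_{n+1}$ is as in Definition 2 ii).

In both cases $\beta_n$ is the function of Appendix A.

**Step 8: The pair-copula at lag $p$.** Let $p\ge1$ and write
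$$u=e_{t+1}^{p-1},\qquad b=b_t^{p-1},\qquad e=h_p(u|b),\qquad b'=\bar h_p(b|u).$$
The variable $m_{t+1}^p=M_p(F_p^{-1}(e))-\beta_p(b')$ is an analytic function of $(u,b')$. Both $m_{t+1}^p$ and $u$ are $\mathcal F_{t+1}^p$-measurable, while $b'$ is independent of $\mathcal F_{t+1}^p$. So $m_{t+1}^p=\gamma(u)$ for an analytic $\gamma$, that is,
$$M_p(F_p^{-1}(e))=\gamma(u)+\beta_p(b').\tag{14}$$

We also have $\theta\varepsilon_{t+1}=\gamma(u)+R_{t+1}^p$, with $R_{t+1}^p$ independent of $u$. Given $\mathcal F_t$, the variable $u$ is strictly increasing in $\varepsilon_{t+1}$. Hence $\operatorname{Cov}(\gamma(u),u)=\theta\operatorname{Cov}(\varepsilon_{t+1},u)$ is non-zero and has the sign of $\theta$.

In particular $\operatorname{Var}R_{t+1}^p<\operatorname{Var}(\theta\varepsilon_{t+1})$. In the normal case this means $s_p<\theta^2$. In the gamma case it means $s_p>\alpha$, because the variance of $\log\mathrm{Ga}(s)$ decreases in $s$. The recursion for $s_n$ therefore extends backwards to some $s_{p-1}>0$. Let $C^*$ be the copula that extends the sequence accordingly. By Lemma A ii) and deconvolution, $\gamma(u)$ has the same law as $\gamma^*(u)=M_{p-1}(F_{p-1}^{-1}(u))$.

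The function $\gamma$ has no critical point. In the normal case this follows as in Step 7. In the gamma case every critical point would be a global minimum, with value $-\log s_p$. Letting $u\to1$ in (14) with $b$ fixed, and using $\beta_p\ge\log(s_p/s_{p+1})$, shows that $\gamma(u)\to-\log s_p$. An interior minimum would then be followed by an interior maximum, which is impossible. So $\gamma$ is monotone in the direction of $\theta$, and $\gamma=\gamma^*$.

By (4), Eq. (14) also holds for $C^*$. Since $M_p$ is injective, the maps $(u,b')\mapsto(e,b)$ of $C_p$ and of $C^*$ have the same first component. Both are homeomorphisms of the open square that preserve area and orientation. Composing one with the inverse of the other gives such a map of the form $(e,b)\mapsto(e,\psi(e,b))$. Then $\psi(e,\cdot)$ is increasing and preserves Lebesgue measure, so it is the identity. The two copulas thus have the same $\bar h$, and $C_p=C^*$. ∎

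### B.3. Proof of Proposition 2

If all $C_n$ equal $\Pi$, the predictive distribution $K_{w_t}$ is uniform and $K=\Pi$. Otherwise Steps 1–6 with $p=0$ give necessity.

Conversely, a normal $K$ gives a Gaussian process up to its margins, and this is a regular s-vine. For the gamma ratio copula, apply Appendix B.1 to the s-vine of gamma type with $m=0$, $s_0=\alpha$ and $\xi=-1$. The law of $G/S_0$ is invariant under $z\mapsto1/z$. Hence $M_0(E_t^0)-\beta_0(U_t)=-\log\alpha$, and (6) becomes
$$E_t^0=\log\alpha+\varepsilon_t-\varepsilon_{t-1}.$$
This s-vine is therefore the MAG$(1)$ process with copula $K$. ∎

### B.4. Proof of Proposition 3

For both $\{U_t\}$ and the Gaussian ARMA process, put $x_t^n=\Phi^{-1}(e_t^n)$ and $z_t^n=\Phi^{-1}(b_t^n)$. The family $\mathcal T_t=(x_t^n,z_{t-1}^n,z_t^{n+1})_{n\ge m}$ has the same law in both processes. Indeed, by (1) its members with $n\le N$ are the same linear functions of the independent standard normal variables $x_t^{N+1},z_{t-1}^m,\dots,z_{t-1}^N$.

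First consider the ARMA process, scaled to unit innovation variance, with MA coefficients $\theta_1,\dots,\theta_q$. In $L^2$ we have $\varepsilon_t=\lim_nx_t^n$ and
$$(\varepsilon_t,\dots,\varepsilon_{t-q+1})=\sum_{n\ge0}\mathbf g_nz_t^n$$
for some vectors $\mathbf g_n$. The remainder $\mathbf R_t^n=\sum_{j\ge n}\mathbf g_jz_t^j$ is the error of the projection of this vector on $\mathcal F_t^n$. Since $m\ge r$, the usual prediction and updating equations give $\sigma>0$ and $\mathbf k\in\mathbb R^q$ with
$$\sigma x_t^m=\varepsilon_t+\sum_{j=1}^q\theta_jR_{t-1,j}^m,\qquad \mathbf R_t^{m+1}=(\varepsilon_t,R_{t-1,1}^m,\dots,R_{t-1,q-1}^m)-\mathbf k\,x_t^m.$$

Both identities involve only $\mathcal T_t$. They therefore hold for $\{U_t\}$ if $\varepsilon_t$ and $\mathbf R_t^n$, $n\ge m$, are defined by the same limits. As in Appendix B.1, $\varepsilon_t$ is then standard normal, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Using $\mathbf R_t^m=\mathbf g_mz_t^m+\mathbf R_t^{m+1}$ and iterating the second identity, we obtain
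$$\sigma x_t^m+\sum_{j=1}^q\theta_j\sum_{i=1}^j\big(k_i\,x_{t-1-j+i}^m-g_{m,i}\,z_{t-1-j+i}^m\big)=\varepsilon_t+\sum_{j=1}^q\theta_j\varepsilon_{t-j}.$$
The left side is a function of $U_t,\dots,U_{t-m-q}$ and an increasing diffeomorphism in $U_t$. This gives (2). ∎

### B.5. Proof of Proposition 4

The Markov chain with kernel $A$ is obtained by replacing the right side of (6) by iid variables $Y_t$ with the same marginal law. It is a Feller chain. By the Krylov–Bogolyubov theorem, it suffices to show that its first absolute moments on a real-valued scale stay bounded from a fixed starting point.

i) Put $X_t=\Phi^{-1}(U_t)$ and $s=s_{p-1}$. If a copula density is bounded above and away from zero, then $\Phi^{-1}(h(u|b))-\Phi^{-1}(u)$ is bounded, and likewise for $\bar h$. The chain therefore satisfies
$$X_t=-\frac{\theta}{1+s}X_{t-1}+\rho_pX_{t-p}+\frac{Y_t}{\sqrt{1+s}}+O(1).$$
Definition 2 gives
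$$(1+s-|\theta|)^2-(1+s)^2\rho_p^2=(1+s)(1-|\theta|)^2>0.$$
Hence $|\theta|/(1+s)+|\rho_p|<1$, and $\mathbb E|X_t|$ is bounded.

ii) The chain is $E_t=T(E_{t-1})+Y_t$ with $T=\beta_0\circ F_0-M_0$. We have $\mathbb P(G/S_0<z)\asymp z^\alpha$ as $z\to0$, and $\mathbb P(G/S_0>z)\asymp z^{-s_0}$ as $z\to\infty$. It follows that $T(E)=\lambda\min(E,0)+O(1)$, with $\lambda=1-\alpha/s_0<1$. The negative and positive parts of $E_t$ thus satisfy
$$E_t^-\le\lambda^+E_{t-1}^-+|Y_t|+O(1),\qquad E_t^+\le|\lambda|E_{t-1}^-+|Y_t|+O(1).$$
Hence $\mathbb E|E_t|$ is bounded. ∎
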